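# Two scores or one? Weighted double score matching when the propensity and prognostic scores are collinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for double score matching assumes that the propensity and prognostic scores span two dimensions. This fails when treatment is assigned according to prognosis, when it is randomized, or when the covariates do not predict the outcome. We derive the limits of weighted double score matching (WDSM) without this assumption. Matching remains two-dimensional, with the missing direction supplied by the estimation error of the scores. WDSM can therefore converge to a nondegenerate random variable even though the propensity model is correct and the known-score estimator is root-$n$ consistent. Under a correct prognostic model, the root-$n$ limit is an explicit Gaussian mixture, which can be non-normal when both models are correct. For homoskedastic errors, we determine the exact worst-case size of the one-sided Wald test: it is 6.16% at the nominal 2.5% level. Adding a vanishing amount of independent noise to the scores before matching removes these effects.

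## 1 Introduction

Matching on both a propensity score and a prognostic score (Hansen, 2008) is meant to protect against misspecification of either. Leacy and Stuart (2014) studied this strategy by simulation, Antonelli et al. (2018) proved its double robustness, and Yang and Zhang (2023) obtained a normal limit. Zeng et al. (2026) introduced WDSM for complex surveys. They proved asymptotic normality for a fixed number of matches without the discretization used by Abadie and Imbens (2016), and proposed a bootstrap that holds the matches fixed.

These normal limits require the limiting double score to have a two-dimensional density. The theory for fixed matching variables makes the corresponding assumption (Abadie and Imbens, 2006; Chen and Han, 2024). Yet the two linear predictors are proportional if physicians treat according to expected outcome. In a randomized survey experiment the propensity score is constant, and standardizing its estimate magnifies pure noise. What does WDSM do in these cases?

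One might expect it to reduce to matching on one score. A heuristic calculation suggests otherwise. If the limiting predictors are proportional, the fitted scores occupy a strip of width $n^{-1/2}$. Neighbors among $n$ points in that strip are about $n^{-3/4}$ apart, which is much less than its width. The algorithm therefore also matches on position across the strip, and that position is a linear combination of covariates selected by estimation error.

We make this precise in four steps. First, we prove that the estimator is governed by the plane spanned by the two fitted slopes, and that this plane can stay random in the limit. Second, we find the root-$n$ distribution under a correct prognostic model, at every rank. Third, we determine how far the Wald test can exceed its level. Finally, we give a simple repair.

The closest work is Zeng et al. (2026). We use their Poisson description of the weighted reuse coefficient and adapt their control of near ties. Rubin and Thomas (1992) showed that matching on an estimated linear score responds to chance imbalance. Our local sequences parallel those used for weak instruments by Staiger and Stock (1997). The constant in our size bound was found by Proschan and Hunsberger (1995) for adaptive clinical trials; we show that a matching estimator obeys it and can approach it.

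Section 2 sets out the notation, and Section 3 states the results. Section 4 extends them to the population average treatment effect. Section 5 gives exact examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation and Assumptions

### 2.1 Setup and estimand

As in Zeng et al. (2026), the observations $O_i=(X_i,Z_i,Y_i)$ are independent draws from the selected-sample law, and $E$ refers to that law. Here $X\in\mathbb R^d$ with $d\ge2$, treatment $Z$ is binary, and $w=w_Z(X)$ is the known survey weight. Write
$$\bar X=(1,X^\top)^\top,\qquad \bar w=E(Zw),\qquad E_0\phi=E\{(1-Z)\phi\}.$$
Let $\mu_0(X)$ and $\sigma^2(X)$ be the conditional mean and variance of $Y$ among controls, and put $\varepsilon=Y-\mu_0(X)$. Under unconfoundedness and ignorable sampling, the population average treatment effect on the treated is
$$\tau=E[Zw\{Y-\mu_0(X)\}]/\bar w.$$
Positive constants $c$ and $C$ may change from line to line.

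**Assumption 1 (Regularity).**

(a) $X$ has bounded support and a bounded density $f$.

(b) $c\le P(Z=1\mid X)\le1-c$ and $c\le w_z\le C$.

(c) $f$, $P(Z=1\mid X=\cdot)$, $w_0$ and $w_1$ are continuous almost everywhere on $\mathbb R^d$.

(d) $E(Y^4\mid X,Z)\le C$ and $\sigma^2(X)\ge c$.

**Assumption 2 (Correct prognostic model).** The function $\mu_0$ is affine, and $Y$ has a uniformly bounded conditional density given $X$ and $Z=0$.

### 2.2 Constructing the WDSM estimator

The propensity score is fitted by linear logistic regression, with or without survey weights, and has slope $\hat\alpha$. The prognostic score $\hat\Psi$ is fitted by ordinary least squares among controls and has slope $\hat\beta$. Both fits include an intercept. Standardizing the fitted probability and $\hat\Psi$ over the pooled sample gives the double score $\hat D$.

For a treated unit $i$, let $J_i$ contain its $M$ nearest controls in Euclidean distance on $\hat D$. Matching is with replacement, $M$ is fixed, and ties are broken by index. Define
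$$K_j=\sum_{i:Z_i=1}w_i\frac{w_j\mathbf 1(j\in J_i)}{\sum_{k\in J_i}w_k},\qquad \omega_i=Z_iw_i-(1-Z_i)K_i,\qquad W=\sum_iZ_iw_i.$$
The estimator implemented by Zeng et al. is
$$\hat\tau=W^{-1}\sum_i\omega_i\{Y_i-\hat m(\hat D_i)\},$$
where $\hat m$ is the survey-weighted least-squares fit among controls on $q(D)=(1,D_1,D_2,D_1^2,D_1D_2,D_2^2)^\top$.

To cover near-collinearity, we allow $n^{-1/2}h^\top X_i$ to be added to every outcome, for a fixed $h\in\mathbb R^d$. This shifts $\hat\beta$ by $h/\sqrt n$. It changes neither $\tau$ nor the residuals $\hat\varepsilon_i=Y_i-\hat\Psi(X_i)$.

### 2.3 The matching plane

Let $\alpha$ and $\beta$ be the limiting slopes. Standard estimating-equation theory gives
$$\sqrt n(\hat\alpha-\alpha,\hat\beta-\beta)\Rightarrow(G_\alpha,G_\beta).$$
The limit is Gaussian with mean $(0,h)$, and its covariance is nonsingular by Assumption 1.

Put $V_*=\operatorname{span}(\alpha,\beta)$ and $\hat V=\operatorname{span}(\hat\alpha,\hat\beta)$. We call $\dim V_*$ the *rank*. In rank one, write $(\alpha,\beta)=(\lambda_1b_0,\lambda_2b_0)$ with $|b_0|=1$. Define the plane
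$$V_\infty=\begin{cases}V_*&\text{in rank two},\\ \operatorname{span}(b_0,\ \lambda_2G_\alpha-\lambda_1G_\beta)&\text{in rank one},\\ \operatorname{span}(G_\alpha,G_\beta)&\text{in rank zero}.\end{cases}$$
Its distribution has full support among the planes containing $V_*$.

## 3 Weighted Double Score Matching without a Rank Condition

### 3.1 Limiting reuse coefficients

Let $P_V$ be the orthogonal projection onto a subspace $V$. Given $X=x$, take a unit-rate Poisson process on $\mathbb R^2$, with independent marks drawn from the law of $(Z,w)$ given $P_VX=P_Vx$. Add a control of weight $w_0(x)$ at the origin, and let $K_V$ be its reuse coefficient. This construction is independent of $(Z,Y)$ given $X$.

The region whose treated points use the origin has mean area $M$ divided by the control intensity. Weights are independent of locations, so
$$E(K_V\mid X)=\frac{E(Zw\mid P_VX)}{E(1-Z\mid P_VX)}\,E\Big\{\frac{Mw_0(X)}{w_0(X)+W_2+\dots+W_M}\,\Big|\,X\Big\},\tag{1}$$
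where the $W_k$ are independent control weights drawn given $P_VX$. Exchangeability gives, for bounded $\psi$,
$$E_0\{K_V\psi(P_VX)\}=E\{Zw\,\psi(P_VX)\}.\tag{2}$$

With probability tending to one, $\hat D$ is a translate of a member $D_{\hat\vartheta}$ of the family
$$D_\vartheta(x)=\Big(\kappa_1\int_0^{a^\top x}\operatorname{expit}'(\alpha_0+\rho t)\,dt,\ \ \kappa_2b^\top x\Big).$$
Here $\vartheta=(a,b,\alpha_0,\rho,\kappa_1,\kappa_2)$ ranges over the compact set on which $|a|=|b|=1$, $|\alpha_0|\le C$, $0\le\rho\le C$ and $c\le\kappa_1,\kappa_2\le C$. The fitted values are $a=\hat\alpha/|\hat\alpha|$, $b=\hat\beta/|\hat\beta|$ and $\rho=|\hat\alpha|$. Translation affects neither the matches nor the span of $q$.

Let $V(\vartheta)=\operatorname{span}(a,b)$, and let $\delta(\vartheta)$ be the sine of the angle between $a$ and $b$.

**Lemma 1 (Only the plane matters).** Suppose Assumption 1 holds and $n\delta_n\to\infty$. Put $\mathcal T_n=\{\vartheta:\delta(\vartheta)\ge\delta_n\}$.

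(i) With probability tending to one, $\sup_{\mathcal T_n}\max_jK_j(\vartheta)\le C\log n$.

(ii) If $r\in\{1,2\}$ and $E\phi(O)^2<\infty$, then
$$\sup_{\vartheta\in\mathcal T_n}\Big|\frac1n\sum_{j:Z_j=0}K_j(\vartheta)^r\phi(O_j)-E_0\{K_{V(\vartheta)}^r\phi\}\Big|\to_p0.$$
Moreover, $E_0(K_V^r\phi)$ is continuous in the plane $V$.

Thus any angle much larger than $1/n$ gives two-dimensional matching. Estimation error alone produces an angle of order at least $n^{-1/2}$.

### 3.2 Asymptotic results

Define $\tau(V)=\{E(ZwY)-E_0(K_VY)\}/\bar w$.

**Theorem 1 (Random limit).** Under Assumption 1, whether or not either score model is correct,
$$\hat V\Rightarrow V_\infty,\qquad \hat\tau-\tau(\hat V)\to_p0,\qquad \hat\tau\Rightarrow\tau(V_\infty).$$
In particular, $\hat\tau$ is consistent if and only if $\tau(V)=\tau$ for every plane $V\supseteq V_*$.

The condition holds when $\mu_0$ is affine, by (2). By (1), it also holds when the weights are equal and the propensity model is correct. Section 5.1 shows how it can fail with unequal weights.

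For the next result, put
$$\Sigma=E_0(\bar X\bar X^\top),\qquad \Omega=E_0(\sigma^2\bar X\bar X^\top),\qquad \xi=E(Zw\bar X).$$
Let $(A,S)$ be the Gaussian limit, taken jointly with $(G_\alpha,G_\beta)$, of the root-$n$ normalized sums of
$$\bar w^{-1}\{Zw(\varepsilon-\tau)-(1-Z)\xi^\top\Sigma^{-1}\bar X\varepsilon\}\qquad\text{and}\qquad(1-Z)\bar X\varepsilon.$$
The variable $A$ is the limiting error of the regression estimator $\hat\tau_{\rm reg}=W^{-1}\sum_iZ_iw_i\hat\varepsilon_i$.

With $K_V^\perp=K_V-\bar X^\top\Sigma^{-1}E_0(\bar XK_V)$, define
$$g(V)=\frac{E_0(\sigma^2K_V^\perp\bar X)}{\bar w},\qquad s^2(V)=\frac{E_0\{\sigma^2(K_V^\perp)^2\}}{\bar w^2}-g(V)^\top\Omega^{-1}g(V).$$
By projection, $s^2(V)\ge\bar w^{-2}E_0\{\sigma^2\operatorname{Var}(K_V\mid X)\}>0$.

**Theorem 2 (Root-$n$ distribution).** Under Assumptions 1 and 2,
$$\sqrt n(\hat\tau-\tau)\Rightarrow A-g(V_\infty)^\top\Omega^{-1}S+s(V_\infty)N,\tag{3}$$
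jointly with $\hat V\Rightarrow V_\infty$. Here $N$ is standard normal and independent of $(A,S,V_\infty)$. If $\sigma^2(X)$ is constant, then $g=0$.

For a fixed $V$, the right side of (3) is normal with variance
$$\varsigma^2(V)=\operatorname{Var}\{A-g(V)^\top\Omega^{-1}S\}+s^2(V).$$
In rank two, this gives asymptotic normality without the bias-correction remainder condition of Zeng et al. Under a correct prognostic model, their Appendix A.4.3 shows that this condition requires matching to balance every covariate mean in the limit.

### 3.3 Variance estimation

Let $K_j^\perp$ be the least-squares residual of $K_j$ on $\bar X_j$ among controls. With sample analogues $\hat\xi$ and $\hat\Sigma$, set
$$\hat\varphi_i=Z_iw_i(\hat\varepsilon_i-\hat\tau)-(1-Z_i)(K_i^\perp+\hat\xi^\top\hat\Sigma^{-1}\bar X_i)\hat\varepsilon_i,\qquad \hat\varsigma^2=\frac n{W^2}\sum_i\hat\varphi_i^2.$$
The bootstrap of Zeng et al. draws multinomial counts $m_i^*$, refits the scores and $\hat m$, and keeps $\omega_i$ fixed:
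$$\hat\tau^*=\frac{\sum_im_i^*\omega_i\{Y_i-\hat m^*(\hat D_i^*)\}}{\sum_im_i^*Z_iw_i}.$$

**Proposition 1.** Under Assumptions 1 and 2, $\hat\varsigma^2-\varsigma^2(\hat V)\to_p0$. If also $\alpha\ne0$ and $\beta\ne0$, the conditional law of $\sqrt n(\hat\tau^*-\hat\tau)/\hat\varsigma$ converges in probability to $N(0,1)$.

The bootstrap therefore treats the realized plane as if it had been fixed in advance. In fact the plane may depend on the error $A$. Let $T_n=\sqrt n(\hat\tau-\tau)/\hat\varsigma$.

**Theorem 3 (Exact worst-case size).** Suppose Assumptions 1 and 2 hold and $\sigma^2(X)$ is constant. For every $z>0$,
$$\lim_nP(T_n>z)\le1-\Phi(z)+\tfrac14e^{-z^2/2},\tag{4}$$
and the same bound holds for the lower tail.

For every $M$ and $z$, the right side of (4) is the supremum over all such laws and all $h$. This remains true with $d=3$, equal weights, Gaussian errors, and nonzero collinear $\alpha$ and $\beta$.

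At $z=1.96$ the bound is $0.0616$. Under these assumptions, the nominal 95% interval has limiting coverage of at least 87.6%. Replacing 1.96 by 2.36 controls each tail at 2.5%.

### 3.4 Matching on perturbed scores

Draw $\eta_i$ uniformly from $[-1,1]^2$, independently across units and of the data. Choose $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$.

Before standardizing, add $\epsilon_n\eta_{i1}$ to the fitted logit and $\epsilon_n\eta_{i2}$ to the fitted prognostic score. Match as before, and use the unperturbed $\hat\Psi$ for bias correction:
$$\tilde\tau=W^{-1}\sum_i\tilde\omega_i\hat\varepsilon_i.$$
Compute $\tilde\varsigma$ as in Section 3.3, using these matches and $\tilde\tau$.

**Theorem 4 (Perturbation removes the random plane).** Under Assumption 1, the following hold at every rank and for every $h$.

(i) $\tilde\tau\to_p\tau(V_*)$.

(ii) Let $m_0$ be the population mean of $Y(0)$ given $P_{V_*}X$. If the limiting propensity score is the population propensity score and
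$$E(Y\mid Z=0,P_{V_*}X,w)=m_0,\tag{5}$$
then $\tau(V_*)=\tau$.

(iii) Under Assumption 2, $\sqrt n(\tilde\tau-\tau)\Rightarrow N\{0,\varsigma^2(V_*)\}$ and $\tilde\varsigma^2\to_p\varsigma^2(V_*)$.

Condition (5) is the control residual-centering assumption of Zeng et al. Part (iii) permits heteroskedasticity. It also shows that in rank two, under Assumption 2, perturbation leaves the limiting variance unchanged.

## 4 Extension to the population average treatment effect

Suppose Assumptions 1 and 2 hold in both arms. Match in both directions, using the arm-specific prognostic scores $\hat\Psi_z$. Applying (7) of the Appendix to each direction shows that the estimator equals
$$\frac1{\sum_iw_i}\sum_i\Big[w_i\{\hat\Psi_1(X_i)-\hat\Psi_0(X_i)\}+(2Z_i-1)(w_i+K_i)\{Y_i-\hat\Psi_{Z_i}(X_i)\}\Big]+o_p(n^{-1/2}).$$

Given the covariates, treatments and both least-squares fits, the residuals in the two arms are independent. Lemmas 1 and 2 apply to each arm, with $w+K$ in place of $K$ and $E(w)$ in place of $\bar w$. If the variance is constant within each arm, the limit is
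$$A'+\{s_0^2(V^{(0)}_\infty)+s_1^2(V^{(1)}_\infty)\}^{1/2}N,$$
where $A'$ is the limiting error of the corresponding regression estimator. After division by $\{\operatorname{Var}(A')+s_0^2+s_1^2\}^{1/2}$, this limit obeys the upper bound (4) by the same proof.

## 5 Examples

Under the selected-sample law, let $X_1$ be uniform on $[-1,1]$ and let $(X_2,X_3)$ be independently uniform on the unit disk. Take $M=1$ and
$$P(Z=1\mid X)=\operatorname{expit}(X_1),\qquad w=2+X_2^2,\qquad Y(z)=\tau z+X_1+\zeta X_2X_3+e,$$
with independent standard normal $e$. This is a prospective design with inclusion probability $1/w$. Fit both scores on main effects without weights, and set $h=0$.

The propensity model is correct, and $\alpha=\beta=(1,0,0)^\top$. The plane $V_\infty$ corresponds to matching on $X_1$ and $H=X_2\cos\theta+X_3\sin\theta$, where $\theta$ is random with a positive density.

For fixed $\theta$, the coordinate of the disk orthogonal to $H$ has conditional mean zero and variance $(1-H^2)/3$. Hence
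$$E(w\mid H)=\tfrac94+\tfrac13(4\cos^2\theta-1)(H^2-\tfrac14),\qquad E(X_2X_3\mid H)=\tfrac43\sin\theta\cos\theta\,(H^2-\tfrac14).\tag{6}$$
Also $\operatorname{Var}(H^2)=1/16$.

### 5.1 Can estimating the scores destroy consistency?

Let $\zeta\ne0$. The residual $\zeta X_2X_3+e$ has mean zero given $(X_1,w,Z)$, so (5) holds. With known scores, the reuse coefficients depend only on these conditioning variables, and $\sum_jK_j^2=O_p(n)$ by Step 1 of Appendix A.1. The known-score estimator therefore has error $O_p(n^{-1/2})$.

With fitted scores, (1) gives $E(K_V\mid X)=\exp(X_1)E(w\mid H)$. Since $E(wX_2X_3)=0$,
$$\tau(V)-\tau=-\zeta\,\frac{E\{E(w\mid H)E(X_2X_3\mid H)\}}{E(w)}.$$
Theorem 1 and (6) now yield
$$\hat\tau\Rightarrow\tau-\frac\zeta{81}\cos\theta\,\sin3\theta.$$

The estimator does not converge to any constant, and every interval around it of vanishing length has coverage tending to zero. The perturbed estimator is consistent by Theorem 4.

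### 5.2 Is the limit normal when both models are correct?

Let $\zeta=0$. For $M=1$, $K_V$ is a compound Poisson sum over a Voronoi cell, so
$$E(K_V^2\mid X)=\exp(X_1)E(w^2\mid H)+c_1\exp(2X_1)\{E(w\mid H)\}^2,$$
where $c_1$ is the second moment of the area of the unit-rate cell.

Reflection of $(X_2,X_3)$ through the origin shows that $E_0(\bar XK_V)$ does not depend on $\theta$. It also shows that $A$ is uncorrelated with the Gaussian coordinates determining $\theta$, and hence independent of them. By (6), the limit (3) is conditionally centered normal with variance
$$C_1+C_2(4\cos^2\theta-1)^2,\qquad C_2>0.$$

This is a nondegenerate scale mixture, so it is not normal. The cause here is the survey weights. With equal weights and both models correct, the conditional law of $K_V$ is the same for all $V\supseteq V_*$, and (3) is normal.

## 6 Discussion

When the limiting scores have rank below two, double score matching adjusts for a random covariate direction. A condition such as (5), imposed at the limiting scores, then no longer guarantees consistency. Independent perturbation replaces that direction with one unrelated to the data.

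The results have limits. We have not derived a root-$n$ distribution when only the propensity model is correct. Theorem 2 requires continuous outcomes. The construction approaching (4) uses increasingly poor overlap, so it describes a worst case and need not be typical. All results assume independent selected observations and do not cover cluster sampling.

## Appendix: Technical details

### A.1 Proof of Lemma 1

If there are fewer than $M$ controls, use all of them. This event has exponentially small probability.

**Step 1: tails of the reuse counts.** Fix any $\vartheta$. Let $N_j$ count the treated units that have at most $M$ controls strictly closer than control $j$. Then $K_j\le CN_j$.

Following Stone (1977), divide the plane around $D_j$ into six half-open sectors of angle $\pi/3$. If $D_i$ and $D_k$ share a sector and $0<|D_k-D_j|\le|D_i-D_j|$, then $|D_i-D_k|<|D_i-D_j|$. So only treated units preceding the $(M+1)$th control in their sector contribute to $N_j$.

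Given the covariates, the treatments are independent and each unit is a control with probability at least $c$. Thus
$$P(N_j>t\mid X_1,\dots,X_n,Z_j=0)\le Ce^{-ct}.$$
The same argument gives uniform exponential tails for $K_V$.

**Step 2: reduction to a net.** Take an $n^{-5}$-net in $\mathcal T_n$ with at most $Cn^{5m}$ points, where $m=2d+4$. By Step 1, with probability tending to one, $\max_jN_j\le C\log n$ at all net points. The score map is Lipschitz in $\vartheta$, so moving to a nearest net point changes each distance by at most $C_0n^{-5}$.

At a net point, call three distinct indices a *near tie* if
$$\big||D_i-D_j|-|D_i-D_k|\big|\le2C_0n^{-5}.$$
Write $a=\gamma b+\delta u$ with $u\perp b$ and $|u|=1$. The map $(b^\top x,u^\top x)\mapsto D_\vartheta(x)$ is injective, with absolute Jacobian between $c\delta$ and $C\delta$ on bounded sets. Hence $D_\vartheta(X)$ has density at most $Cn$.

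A given triple is therefore a near tie with probability at most $Cn^{-4}$. There are $5m+1$ disjoint near ties with probability at most $(C/n)^{5m+1}$. A union bound shows that, with probability tending to one, each net point has a set of at most $15m$ units meeting every near tie.

Suppose a treated unit has different match sets at $\vartheta$ and at its net point $\vartheta'$. At $\vartheta'$, it forms a near tie with its $M$th and $(M+1)$th nearest controls. It therefore belongs to the exceptional set, or is counted by $N_j$ for some $j$ in that set. There are at most $C\log n$ such units, so
$$\sum_j|K_j(\vartheta)-K_j(\vartheta')|\le C\log n.$$
This proves (i).

**Step 3: concentration.** For bounded $\phi$ and $1\le r\le4$, put
$$F(\vartheta)=n^{-1}\sum_{j:Z_j=0}K_j(\vartheta)^r\phi(O_j).$$
Replacing one observation changes $F$ by at most $C(1+\bar N)^r/n$, where $\bar N$ is the largest $N_j$ in either sample. Burkholder's inequality for the Doob martingale and Step 1 give, for every $k\ge2$,
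$$\|F-EF\|_k\le C_kn^{-1/2}\log^rn.$$
Markov's inequality with $k>10m$ controls all net points. Together with Step 2, this gives $\sup_{\mathcal T_n}|F-EF|\to_p0$.

**Step 4: the expectation.** Let $\vartheta_n\in\mathcal T_n$ satisfy $V_n=V(\vartheta_n)\to V$, and write $\delta=\delta(\vartheta_n)$. Condition on a control at $x$. Center the scores at $D_{\vartheta_n}(x)$ and multiply them by $(n/\mathcal J_n)^{1/2}$, where $\mathcal J_n\asymp\delta$ is the absolute Jacobian at $x$.

A point $x'$ in a bounded rescaled window satisfies
$$|b^\top(x'-x)|+|a^\top(x'-x)|\le C(\delta/n)^{1/2},\qquad\text{so}\qquad |u^\top(x'-x)|\le C(n\delta)^{-1/2}\to0.$$
The window thus shrinks in both directions of $V_n$. On it, the Jacobian is $\mathcal J_n\{1+o(1)\}$.

For almost every $x$, almost every point of $x+V^\perp$ is a continuity point of the functions in Assumption 1(c). Rotate $V^\perp$ onto $V_n^\perp$ by rotations tending to the identity. For $x_n\to x$ and bounded continuous $\psi$, dominated convergence gives
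$$\int_{V_n^\perp}f(x_n+y)E\{\psi(Z,w)\mid X=x_n+y\}\,dy\ \to\ \int_{V^\perp}f(x+y)E\{\psi(Z,w)\mid X=x+y\}\,dy.$$
The rescaled sample therefore converges to the marked Poisson process of Section 3.1. Its intensity differs by a constant factor, which does not affect reuse.

Once each sector contains $M$ controls within radius $R$, all treated units using the origin lie within $R$, and their matches lie within $3R$. The reuse coefficient is then a continuous function of this finite configuration, except at ties, which have probability zero. Letting $R\to\infty$ gives convergence in distribution to $K_V$. Step 1 gives convergence of moments, so $EF(\vartheta_n)\to E_0(K_V^r\phi)$.

The same convergence of mark laws shows that $E_0(K_{V_n}^r\phi)\to E_0(K_V^r\phi)$. Compactness of the set of planes now gives (ii) for bounded $\phi$. For square-integrable $\phi$ and $r\le2$, truncate $\phi$ and apply Cauchy–Schwarz with the result for exponent $2r$. ∎

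### A.2 Proof of Theorem 1

In rank one,
$$\sqrt n\,\hat\alpha\wedge\hat\beta\Rightarrow b_0\wedge(\lambda_1G_\beta-\lambda_2G_\alpha).$$
In rank zero, $n\,\hat\alpha\wedge\hat\beta\Rightarrow G_\alpha\wedge G_\beta$. Both limits are nonzero almost surely, and rank two is immediate. Hence $\hat V\Rightarrow V_\infty$, and $\delta(\hat\vartheta)\ge n^{-3/4}$ with probability tending to one. Lemma 1 gives
$$W^{-1}\sum_i\omega_iY_i=\tau(\hat V)+o_p(1).$$

The functions $q(D_\vartheta)$ form a totally bounded class in the supremum norm, and each depends only on $P_{V(\vartheta)}X$. Lemma 1 and (2) therefore give
$$\Delta_n:=W^{-1}\sum_i\omega_i\,q\{D_{\hat\vartheta}(X_i)\}\to_p0.$$

The parameter $\hat\vartheta$ converges in distribution. At its limit, either $D_\vartheta(X)$ has a planar density, or $a=\pm b$ and $\rho>0$. In the latter case the score is continuously distributed on a logistic curve, which satisfies no polynomial equation. The limiting Gram matrix of $q$ is thus nonsingular almost surely.

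The coefficients of $\hat m$ are consequently $O_p(1)$, and the bias correction is $o_p(1)$. Continuity of $\tau(V)$ and the full support of $V_\infty$ finish the proof. ∎

### A.3 A conditional central limit theorem

The matches depend on the control outcomes through $\hat\beta$, so we condition on its exact value. We use the classical Fourier inversion method for conditional limits; see Holst (1981).

**Lemma 2.** Consider at most $n$ independent centered variables $\varepsilon_j$ whose densities and fourth moments are bounded by $C$, and whose variances satisfy $\sigma_j^2\ge c$. Let $x_j\in\mathbb R^m$ be deterministic, with $|x_j|\le C$ and $n^{-1}\sum x_jx_j^\top\succeq cI$. Put $S_n=n^{-1/2}\sum x_j\varepsilon_j$.

Let $(k_j)$ be a function of $S_n$ taking finitely many values, with $\max|k_j|\le C\log n$ and $n^{-1}\sum k_j^2\le C$. Set
$$R_n=n^{-1/2}\sum k_j\varepsilon_j,\qquad (v_n,g_n,\Omega_n)=n^{-1}\sum\sigma_j^2\,(k_j^2,\ k_jx_j,\ x_jx_j^\top).$$
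Then, for each $t$,
$$E(e^{itR_n}\mid S_n)-\exp\{it\,g_n^\top\Omega_n^{-1}S_n-\tfrac12t^2(v_n-g_n^\top\Omega_n^{-1}g_n)\}\to_p0.$$

*Proof.* First take $(k_j)$ deterministic. Let $\chi_j$ be the characteristic function of $\varepsilon_j$. We claim that
$$|\chi_j(\nu)|\le\exp\{-c\min(\nu^2,1)\}.$$
Indeed, $1-|\chi_j(\nu)|^2=E[1-\cos\{\nu(\varepsilon_j-\varepsilon_j')\}]$ for an independent copy $\varepsilon'_j$. The difference has bounded density and lies in a fixed interval with probability at least $3/4$. Within that interval, the points $x$ with $\operatorname{dist}(\nu x,2\pi\mathbb Z)\le\eta\min(|\nu|,1)$ have length $O(\eta)$. A small fixed $\eta$ proves the claim.

The joint characteristic function of $(R_n,S_n)$ is
$$\chi(t,y)=\prod_j\chi_j\{(tk_j+y^\top x_j)/\sqrt n\}.$$
For each $y$, at least $cn$ indices satisfy $|y^\top x_j|\ge c|y|$. Also $\min\{(a+b)^2,1\}\ge\frac12\min(b^2,1)-a^2$. It follows that
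$$|\chi(t,y)|\le C\exp\{-c\min(|y|^2,n)\},$$
and this remains true after omitting $2m$ factors.

By Cauchy–Binet, the $x_j$ contain two disjoint bases whose determinants are bounded away from zero. By Cauchy–Schwarz and Plancherel, the absolute product of their $2m$ factors has integral at most $Cn^{m/2}$. The integral of $|\chi|$ over $|y|>\sqrt n$ therefore vanishes.

On bounded sets of $y$, Taylor expansion shows that $\chi$ differs by $O(n^{-1/2}\log n)$ from the Gaussian characteristic function with the same covariance. That function is bounded by $Ce^{-c|y|^2}$. The difference thus tends to zero in $L^1(dy)$, uniformly in $(k_j)$.

If $p_n$ is the density of $S_n$, then for almost every $s$,
$$p_n(s)E(e^{itR_n}\mid S_n=s)=(2\pi)^{-m}\int e^{-iy^\top s}\chi(t,y)\,dy.$$
Divide by the same identity at $t=0$. On compact sets the approximating Gaussian density is bounded below, so the conclusion holds there uniformly in $(k_j)$. Tightness of $S_n$ removes the compactness restriction.

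Finally, a coefficient vector depending on $S_n$ is fixed once $S_n$ is given. Its finitely many values contribute only a finite union of null sets. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

The span of $q$ contains $\hat\Psi$. Hence $\hat m=\hat\Psi+\hat\gamma^\top q(D_{\hat\vartheta})$, where $\hat\gamma$ is the weighted regression coefficient of $\hat\varepsilon$.

Under Assumption 2, the functions $(1-Z)w\,q(D_\vartheta)\varepsilon$ have mean zero. They form a Donsker class because they are Lipschitz in a compact parameter. Also $\max_i|\hat\varepsilon_i-\varepsilon_i|=O_p(n^{-1/2})$. Thus $\hat\gamma=O_p(n^{-1/2})$, and
$$\hat\tau=W^{-1}\sum_i\omega_i\hat\varepsilon_i-\hat\gamma^\top\Delta_n=\hat\tau_{\rm reg}-W^{-1}\sum_{j:Z_j=0}K_j^\perp\varepsilon_j+o_p(n^{-1/2}).\tag{7}$$
The last step uses symmetry of the least-squares residual projection.

Condition on $\mathcal F_n=\sigma(X_i,Z_i,Z_iY_i:i\le n)$. The control errors are then independent. The matches, $\hat V$ and $\hat\tau_{\rm reg}$ depend on them only through
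$$S_n=n^{-1/2}\sum_{j:Z_j=0}\bar X_j\varepsilon_j.$$

Apply Lemma 2 with $x_j=\bar X_j$ and $k_j=nK_j^\perp/W$. There are finitely many possible matchings. The required bounds hold with probability tending to one by Lemma 1, and we set $k_j=0$ when they fail. Lemma 1 also gives
$$g_n=g(\hat V)+o_p(1),\qquad v_n-g_n^\top\Omega_n^{-1}g_n=s^2(\hat V)+o_p(1).$$

The ordinary central limit theorem gives
$$\{\sqrt n(\hat\tau_{\rm reg}-\tau),S_n,\hat V\}\Rightarrow(A,S,V_\infty).$$
This vector is measurable given $(\mathcal F_n,S_n)$. Combining it with the conditional characteristic function from Lemma 2, and using continuity of $g$ and $s$, proves (3). If $\sigma^2$ is constant, then $g=0$ because $E_0(K_V^\perp\bar X)=0$.

For Proposition 1, apply Lemma 1 with $\phi$ equal to $\varepsilon^2$ times polynomials in $X$. Replacing $\hat\varepsilon$ by $\varepsilon$ costs $o_p(1)$. Hence $\hat\varsigma^2$ differs by $o_p(1)$ from
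$$\operatorname{Var}(A)+2\bar w^{-1}\xi^\top\Sigma^{-1}g+g^\top\Omega^{-1}g+s^2,$$
evaluated at $\hat V$. This is $\varsigma^2(\hat V)$, because $\operatorname{Cov}(S,A)=-\bar w^{-1}\Omega\Sigma^{-1}\xi$.

If both slopes have nonzero limits, then $\hat\vartheta^*-\hat\vartheta\to_p0$. The bootstrap version of the Donsker bound gives $\hat\gamma^*=O_p(n^{-1/2})$. Since $\sum\omega_i^2=O_p(n)$, the replicate of $\Delta_n$ is $o_p(1)$. Linearizing the least-squares fit and the denominator now gives
$$\hat\tau^*-\hat\tau=W^{-1}\sum_i(m_i^*-1)\hat\varphi_i+o_p(n^{-1/2}).$$
The average of the $\hat\varphi_i$ is $o_p(1)$, and $\max_i|\hat\varphi_i|=O_p(n^{1/4}\log n)$. The conditional Lindeberg theorem completes the proof. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Put $U=A/\operatorname{sd}(A)$ and $R=s^2(V_\infty)/\operatorname{Var}(A)$. Theorem 2 and Proposition 1 give
$$T_n\Rightarrow\frac{U+\sqrt R\,N}{\sqrt{1+R}}.$$
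Given $(U,R)$, the rejection probability is
$$1-\Phi\{(z\sqrt{1+R}-U)/\sqrt R\}.$$
As in Proschan and Hunsberger (1995), its supremum over $R>0$ is

- $1-\Phi(z)$ for $U\le0$;
- $1-\Phi(\sqrt{z^2-U^2})$ for $0<U<z$;
- $1$ for $U>z$.

The standard bivariate normal law gives mass $e^{-z^2/2}/4$ to the part of the positive quadrant outside the disk of radius $z$. Integrating over $U$ proves (4). The lower tail is symmetric.

**Sharpness.** Choose a positive continuous function $R_0$, equal to one outside a compact set, for which $R=R_0(U)$ comes arbitrarily close to the bound. It suffices to construct laws under which $R-R_0(U)$ is arbitrarily small in probability.

Take equal weights, normalized to one, and $P(Z=1)=p$. Write $X=(X_1,X_\perp)$ with $X_\perp\in\mathbb R^2$, and let these two components be independent given $Z$.

- Among controls, $X_1$ is uniform on $[0,1]$, and $X_\perp$ has the uniform density $f_0$ on the unit disk.
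- Among treated units, $X_1$ has density proportional to $\exp(x)$ on $[0,1]$. The component $X_\perp$ has a bounded, centrally symmetric density $f_1\ge f_0/2$ on the disk, chosen below.

Then $e_1(X_1)=P(Z=1\mid X_1)\asymp p$ is logistic with slope one, and symmetry gives $\alpha=(1,0,0)^\top$. The last two coordinates $(G_2,G_3)$ of $G_\alpha$ have influence function
$$(Z-e_1)Q^{-1}X_\perp,\qquad Q=E\{e_1(1-e_1)X_\perp X_\perp^\top\}.$$
Let $\nu^\top$ be the first row of $Q^{-1}$. With independent standard normal $e$, set
$$Y(0)=\lambda X_1+e,\qquad Y(1)=Y(0)+\kappa\nu^\top X_\perp,\qquad h=(0,0,-\lambda L\operatorname{sd}(G_2))^\top.$$

*Step 1: the plane reveals $U$.* In either arm, the second-moment matrix of $X_\perp$ lies between $I/8$ and $I$. Uniformly in $f_1$, the variances of $G_2$ and $G_3$ are therefore comparable, and
$$\|e_1\nu^\top X_\perp\|_2/\|Z\nu^\top X_\perp\|_2=O(\sqrt p).$$
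As $\kappa\to\infty$, the term $\kappa Z\nu^\top X_\perp/p$ dominates the influence function of $A$. Hence
$$\|U-G_2/\operatorname{sd}(G_2)\|_2\le C\sqrt p+o(1).$$

The second direction $u=(u_1,u_2)$ of $V_\infty$ is proportional to
$$(G_2,\ G_3+L\operatorname{sd}(G_2))+O_p(1/\lambda).$$
Fix $p$ small, $L$ large, and then $\lambda$ large. For all large $\kappa$, the difference $Lu_1/u_2-U$ is then as small in probability as desired, uniformly in $f_1$. The angular density of $u$ is also bounded uniformly in $f_1$.

*Step 2: the variance can be prescribed.* Let $o_V$ be the treatment odds given $P_VX$. With equal weights, $MK_V$ is a mixed Poisson count, so
$$E(K_V^2\mid X)=o_V/M+c_Mo_V^2$$
for a constant $c_M>0$. Both $E_0o_V$ and $E_0(\bar XK_V)$ are bounded uniformly in $f_1$.

Let $f_{1,u}$ be the density of $u^\top X_\perp$ among treated units, and let $\psi$ be its semicircle density among controls. Then
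$$s^2(u)=C_p\int f_{1,u}^2/\psi+O(1),$$
where $C_p>0$ does not depend on $u$ or $f_1$.

Take $f_1=\frac12f_0+\frac12\sum_kp_k\phi_k$, a finite mixture in which $\phi_k$ is uniform on the ellipse $x_k+\ell B_k\{|x|\le1\}$. The centers are distinct and interior, and the components occur in symmetric pairs. For all but finitely many unit vectors $u$, the projected centers are distinct. For those $u$, as $\ell\to0$,
$$\ell s^2(u)\to C_p'\sum_k\frac{p_k^2}{|B_k^\top u|\,\psi(u^\top x_k)}.\tag{8}$$

Write $u=(\cos\theta,\sin\theta)$, and choose $B_k$ so that
$$|B_k^\top u|^2=\sin^2(\theta-\theta_k)+\eta^2\cos^2(\theta-\theta_k).$$
Since $1/|\sin\theta|$ is not integrable, the normalized kernels $1/|B_k^\top u|$ form an approximate identity on $\mathbb R/\pi\mathbb Z$ as $\eta\to0$. The same approximation by ellipses is familiar from intersection bodies (Goodey and Weil, 1995).

Choose $\eta$ small, a fine equally spaced grid $\theta_k$, and $p_k^2\propto R_0(L\cot\theta_k)$. Place the centers near the origin. The limit in (8) is then a constant $C''$ times a function uniformly close to $R_0(Lu_1/u_2)$.

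Finally, choose $\kappa$ so that $\operatorname{Var}(A)=C''/\ell$. This does not affect $s^2$ or $u$, and $\kappa\to\infty$ as $\ell\to0$. Steps 1 and 2 make $R-R_0(U)$ arbitrarily small in probability. For each small fixed $\ell$, the law satisfies Assumptions 1 and 2. ∎

### A.6 Proof of Theorem 4

The augmented covariate $(X,\eta)$ satisfies Assumption 1. The perturbed scores have slopes $(\hat\alpha,\epsilon_n,0)$ and $(\hat\beta,0,\epsilon_n)$. With probability tending to one, the sine of their angle is at least $c\epsilon_n$, so Lemma 1 applies.

Because the estimation errors are $o_p(\epsilon_n)$, the span of these slopes converges in probability to a fixed plane:

- $V_*\times\{0\}$ in rank two;
- $\operatorname{span}\{(b_0,0,0),(0,\lambda_2,-\lambda_1)\}$ in rank one;
- the $\eta$-plane in rank zero.

Since $\eta$ is independent of the data, the mark law given the projection onto this plane is the mark law given $P_{V_*}X$. The limiting reuse coefficient is therefore $K_{V_*}$. The limit of $\hat\Psi$ is a function of $P_{V_*}X$, so Lemma 1 and (2) prove (i).

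For (ii), $E(K_{V_*}\mid X)$ depends only on $P_{V_*}X$ and $w_0(X)$. Equations (5) and (2) give
$$E_0(K_{V_*}Y)=E_0(K_{V_*}m_0)=E(Zw\,m_0).$$
The last expression equals $E(Zw\,\mu_0)$ because the population propensity score is a function of $P_{V_*}X$.

For (iii), the final representation in (7) holds exactly for $\tilde\tau$. Add the $\eta_i$ to $\mathcal F_n$ and repeat the arguments of Appendix A.4 with the fixed limiting plane. ∎
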